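\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\ee}{\mathrm e}
\newcommand{\Oone}{\hat\Omega^{\rm one}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Minimax Optimal Joint Estimation of Multiple Dependent Gaussian Graphical Models in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When $p$ variables are measured in $K$ tissues of each of $n$ individuals, their dependence can be described by one systemic and $K$ category-specific Gaussian graphical models. Xie, Liu and Valdar (2016) proposed a graphical EM method for this model and bounded its squared Frobenius error by order $(p+q)(\log p)/n$, where $q$ counts the nonzero off-diagonal entries. Their theorem requires $(p+q)\log p=o(n)$, a finite number of iterations, and a surrogate for the sample covariance matrix in the E step. We remove all three requirements and obtain the minimax rate, with constants that do not depend on $K$. In high dimensions we have to change the objective. The $\ell_1$ penalized likelihood is unbounded when $p>2(K+1)n$, and its maximizer can miss the optimal rate by a power of $n$ even under eigenvalue constraints. Once a penalty on squared row norms is added to these constraints, the maximizer and all EM iterates are minimax optimal. We also prove that the error falls geometrically from any initial value when $K$ is large, and that all the graphs can be recovered at the optimal signal strength without a degree condition.
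\end{abstract}

\section*{\normalsize\centering Keywords}
EM algorithm, Gaussian graphical model, latent variable, minimax rate, sparsity, spectral rounding

\section{Introduction}

Expression levels recorded in several tissues of one animal vary for two kinds of reason. Some processes act within a single tissue, and others act on the whole body. A network fitted to one tissue mixes the two, and can be dense even if each process involves few interactions. It is therefore natural to seek a separate graph for each. In such studies genes usually outnumber animals by a wide margin, and this paper concerns the accuracy of likelihood methods in that situation.

The graph of a Gaussian vector is the pattern of nonzero entries in its precision matrix. For directly observed data the standard estimator is the graphical lasso \citep{YL07,FHT08}. \citet{RBLZ08} and \citet{LF09} bounded its squared Frobenius error by order $(p+q)(\log p)/n$ when this quantity tends to zero, and \citet{CLZ16} found minimax rates for classes with sparse rows. Several graphs can be estimated jointly from independent samples by the methods of \citet{GLMZ11} and \citet{DWW14}.

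For dependent samples, \citet{XLV16} introduced the model
\begin{equation}\label{eq:model}
Y_k=Z+X_k\qquad(k=1,\ldots,K),
\end{equation}
in which $Z,X_1,\ldots,X_K$ are independent, unobserved, centered Gaussian vectors with sparse precision matrices $\Omega_0,\Omega_1,\ldots,\Omega_K$. They proposed a one-step method based on moments, and a graphical EM method for the $\ell_1$ penalized likelihood. Their main result, Theorem 3.3 in the arXiv version, gives the EM method the rate of \citet{RBLZ08}. It assumes $(p+q)\log p=o(n)$, which excludes $p\ge n$, and it covers finitely many iterations. It also replaces the sample covariance matrix in the E step by an estimator that already has the claimed Frobenius rate. The sample covariance matrix has Frobenius error of order $pn^{-1/2}$, so it does not qualify when the graphs are large and sparse.

Later work helps with the one-step criterion, which is convex. The graphical lasso accepts corrected covariance estimates \citep{LW15}, and a spectral constraint makes it strongly convex \citep{LW17}, after which the usual argument needs no upper bound of the form $p<n$. The likelihood of \eqref{eq:model} is harder, because its random part is a nonlinear function of the precision matrices and involves a dense inverse. \citet{SB12} use a similar likelihood for missing data. General analyses of EM \citep{WGNL14,YC15,BWY17} rely on local contraction conditions that must be checked for each model. We know of no rate for the penalized likelihood of \eqref{eq:model}, or for its EM iterates, when $p>n$.

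We show that the $\ell_1$ penalized likelihood in fact breaks down in high dimensions. A node with many weak edges can act as a latent factor that fits one observation, and the $\ell_1$ norm charges too little for such a node. We therefore constrain the eigenvalues and add the squared $\ell_1$ norm of each row to the penalty, a term known in multi-task learning as the exclusive lasso \citep{ZJH10}. Write $m=K+1$. Our main result, Theorem~\ref{thm:em}, shows that the resulting maximizer and all EM iterates have squared Frobenius error of order
\[
\frac1n\Big(mp+q\log\frac{\ee mp^2}{mp+q}\Big).
\]
The only requirement on $n$ is that it be at least the logarithm in this expression. We also prove a matching lower bound.

The proof compares each parameter value with an unbiased random rounding to a lattice. This device is due to \citet{BHLL08}, and \citet{CB14} applied it to a directly observed graph. For the latent model, the rounding must also preserve the eigenvalue bounds. We arrange this with a finer lattice on rows of large norm, and the cost of the finer lattice is the added penalty. The construction combines the bitwise rounding of \citet{LSV86} with a theorem of \citet{KLS20}, which strengthens the solution of the Kadison--Singer problem \citep{MSS15}. Related uses of signings for spectral sparsification appear in \citet{RR20} and \citet{E26}.

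\section{Methodology}

\subsection{Problem formulation}

For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, $|M|_1$ for the sum of absolute entries and $M^-$ for the off-diagonal part. For a tuple $\Omega=(\Omega_0,\ldots,\Omega_K)$ we put $\|\Omega\|_F^2=\sum_k\|\Omega_k\|_F^2$, with inner product $\langle\cdot,\cdot\rangle$. Sums over $k$ run from $0$ to $K$. The $j$th coordinate vector is $e_j$, and $P_n$ denotes the average over $n$ independent observations from \eqref{eq:model}. Throughout, $K\ge2$ and $p\ge2$. We fix $0<\tau_1<\tau_2$ and put $\kappa=\tau_2/\tau_1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\tau_1,\tau_2$ and may change from line to line.

Set $X_0=-Z$ and $Y_0=0$, so that $Y_k=X_k-X_0$ for $k=0,\ldots,K$. Let $A=\sum_k\Omega_k$. Integrating out $Z$ shows that $-2/n$ times the log-likelihood is, up to a constant,
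\begin{equation}\label{eq:f}
f(\Omega)=P_n\min_{z\in\mathbb R^p}\sum_k(Y_k-z)^\top\Omega_k(Y_k-z)+\log\det A-\sum_k\log\det\Omega_k .
\end{equation}
The minimum is attained at $\hat z=A^{-1}\sum_k\Omega_kY_k$. \citet{XLV16} seek to minimize $f+\Pen$, where
\[
\Pen(\Omega)=\lambda_2|\Omega_0^-|_1+\lambda_1\sum_{k\ge1}|\Omega_k^-|_1 .
\]
In high dimensions this problem has no solution.

\begin{prop}\label{prop:unb}
If $p>2mn$, then for every data set and all $\lambda_1,\lambda_2\ge0$, the infimum of $f+\Pen$ over positive definite $\Omega_0,\ldots,\Omega_K$ is $-\infty$.
\end{prop}

The boundedness stated for all $n$ and $p$ in Proposition 1 of \citet{XLV16} therefore needs a restriction on the dimension.

To define our objective, let $\cE$ be a set of candidate positions $(k,i,j)$ with $i\ne j$, symmetric in $i$ and $j$. Unless we say otherwise, $\cE$ contains all $mp(p-1)$ positions. Let $\cB$ be the convex set of tuples of symmetric matrices that satisfy $\tau_1I\preceq\Omega_k\preceq\tau_2I$ and whose off-diagonal entries vanish outside $\cE$. For tuning parameters $a$ and $\beta$, put
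\[
\rho=(\beta/n)^{1/2},\qquad \ell_{kj}(\Omega)=\sum_{i\ne j}|\omega_{k(i,j)}|,\qquad
N(\Omega)=\sum_{k}\sum_{j=1}^p\big\{\rho\,\ell_{kj}(\Omega)+\rho^2\ell_{kj}(\Omega)^2\big\}.
\]
We minimize
\[
F(\Omega)=f(\Omega)+aN(\Omega)\qquad(\Omega\in\cB).
\]
The first part of $N$ is the usual $\ell_1$ penalty. The second part exceeds the first only on rows with $\ell_{kj}>1/\rho$.

\subsection{One-step method}

If $k,l,l'$ are distinct, then $E\{(Y_k-Y_l)(Y_k-Y_{l'})^\top\}=\Omega_k^{-1}$, an identity that goes back to \citet{G48} in the scalar case. We average over the ordered pairs $l\ne l'$ in $\{0,\ldots,K\}\setminus\{k\}$:
\[
\hat\Sigma_k=\frac1{K(K-1)}\sum_{l,l'}P_n(Y_k-Y_l)(Y_k-Y_{l'})^\top .
\]
This is the moment estimator of \citet{XLV16} if $k=0$ or $K=2$. In the other cases the symmetric form keeps our constants free of $K$. The one-step estimator is
\begin{equation}\label{eq:one}
\Oone=\argmin_{\Omega\in\cB}\Big[\sum_k\big\{\tr(\hat\Sigma_k\Omega_k)-\log\det\Omega_k\big\}+aN(\Omega)\Big].
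\end{equation}
The problem separates into $m$ strongly convex problems, and $\hat\Sigma_k$ need not be positive semidefinite.

\subsection{Graphical EM method}

We start from $\Omega^{(0)}=\Oone$, unless stated otherwise, and alternate two steps.
\begin{description}
\item[E step.] With $A$ and $\hat z$ computed at $\Omega=\Omega^{(t)}$, form
\[
\dot\Sigma_k(\Omega)=A^{-1}+P_n(Y_k-\hat z)(Y_k-\hat z)^\top\qquad(k=0,\ldots,K).
\]
\item[M step.] Let $\Omega^{(t+1)}$ solve \eqref{eq:one} with $\dot\Sigma_k(\Omega^{(t)})$ in place of $\hat\Sigma_k$.
\end{description}
The E step is that of Algorithm 1 in \citet{XLV16}, and it uses the whole sample at every iteration. The sequence $F(\Omega^{(t)})$ is nonincreasing; see Appendix~\ref{app:lik}.

\subsection{Model selection}\label{ss:sel}

When the graphs themselves are the target, we choose $\cE$ from the data. Let $\nu=\{\log(mp)/n\}^{1/2}$ and $\lambda=b^{1/2}\nu$, where $b$ is a sufficiently large constant depending only on $\tau_1,\tau_2$. We use the firm thresholding function of \citet{GB97},
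\[
\mathcal H(u)=\sign(u)\min\Big\{|u|,\ \frac{4\kappa}{4\kappa-1}(|u|-\lambda)_+\Big\},
\]
applied to each coordinate. For each $k$, fix two other indices $l\ne l'$ and let $\Gamma=P_n(Y_k-Y_l)(Y_k-Y_{l'})^\top$. This matrix is deliberately not symmetrized. For each $j$, start from $\theta^0=0$ and perform $\lceil2\kappa\log n\rceil+1$ updates
\begin{equation}\label{eq:it}
\theta^{t+1}=\mathcal H\{\theta^t-\tau_1(\Gamma\theta^t-e_j)\}.
\end{equation}
The set $\hat\cE$ contains $(k,i,j)$ and $(k,j,i)$ whenever $i\ne j$ and the $i$th entry of the final vector is nonzero.

\section{Theoretical properties}

Let $\Omega^*$ be the true parameter and $\Sigma_k^*=(\Omega_k^*)^{-1}$. Let $T$ be the set of positions $(k,i,j)$ of its nonzero off-diagonal entries, and $q=|T|$. We use two conditions.

\medskip
\textit{Condition} 1. For $k=0,\ldots,K$, $\tau_1I\preceq\Omega_k^*\preceq\tau_2I$.

\textit{Condition} 2. The set $\cE$ is nonrandom and contains $T$, $1\le\beta\le n$, and $a\ge a_0$, where $a_0\ge1$ is a sufficiently large constant depending only on $\tau_1,\tau_2$.
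\medskip

Condition 1 is the eigenvalue condition of \citet{XLV16}. With the default $\cE$, Condition 2 concerns only the tuning. For $x>0$ define
\[
r_n^2=\frac{mp+|\cE|\ee^{-\beta}+q\beta+x}{n}.
\]

\begin{theorem}[Error of the one-step method]\label{thm:one}
Under Conditions 1 and 2, $\|\Oone-\Omega^*\|_F\le Car_n$ with probability at least $1-\ee^{-x}$.
\end{theorem}

This theorem supplies the initial value. The next one is the main result.

\begin{theorem}[Error of the EM method]\label{thm:em}
Under Conditions 1 and 2, with probability at least $1-3\ee^{-x}$, every $\Omega\in\cB$ with $F(\Omega)\le F(\Oone)$ satisfies $\|\Omega-\Omega^*\|_F\le Car_n$. In particular, this bound holds for every global minimizer of $F$, and
\[
\sup_{t\ge0}\ \sum_{k=0}^K\|\Omega_k^{(t)}-\Omega_k^*\|_F^2\le Ca^2\,\frac{mp+|\cE|\ee^{-\beta}+q\beta+x}{n}.
\]
\end{theorem}

The loss $\sum_k\|\Omega_k^{(t)}-\Omega_k^*\|_F$ used by \citet{XLV16} is at most $m^{1/2}\|\Omega^{(t)}-\Omega^*\|_F$. The choice $\beta=\log(\ee p)$ needs no knowledge of $q$ and gives squared error of order $(mp+q\log p)/n$. The squared error per variable then tends to zero as soon as $\{1+q/(mp)\}\log p=o(n)$. Thus $p$ may be nearly exponential in $n$ if the average degree is bounded, and the maximum degree is unrestricted.

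\begin{theorem}[Minimax optimality]\label{thm:minimax}
Let $q\in[0,mp(p-1)]$ be even, and let $\Theta_q$ be the set of parameters that satisfy Condition 1 and $|T|\le q$. Put $\beta_q=\log\{\ee mp^2/(mp+q)\}$. If $n\ge\beta_q$, then
\[
c\min\Big(mp,\frac{mp+q\beta_q}{n}\Big)\le\inf_{\hat\Omega}\sup_{\Omega^*\in\Theta_q}E\|\hat\Omega-\Omega^*\|_F^2\le C\min\Big(mp,\frac{mp+q\beta_q}{n}\Big).
\]
Every EM iterate with $a=a_0$ and $\beta=\beta_q$ attains the upper bound. The lower bound holds even for estimators that observe $Z,X_1,\ldots,X_K$.
\end{theorem}

Not observing the layers therefore costs only a constant factor. For fixed $K$, the rate is smaller than $(p+q)(\log p)/n$ by a factor of order $\log p$ when $q=O(p/\log p)$ and when $q$ has order $p^2$. The choice $\beta=\log(\ee p)$ is optimal whenever $q\le mp^{2-\delta}$ for a fixed $\delta>0$. Tuning by $\beta_q$ parallels the tuning of the lasso in \citet{BLT18}.

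In the range of dimensions treated by \citet{XLV16}, our proof also covers their algorithm without modification.

\begin{corollary}[The original algorithm]\label{cor:orig}
Let $K$ be fixed, let Condition 1 hold, and suppose $(p+q)\log p=o(n)$. Suppose also that
\[
a'\{(\log p)/n\}^{1/2}\le\lambda_1,\lambda_2\le b'\{(1+p/q)(\log p)/n\}^{1/2}
\]
for constants $a',b'$ with $a'$ sufficiently large. Then the iterates of Algorithm 1 of \citet{XLV16}, computed from the sample covariance matrix, satisfy
\[
\sup_{t\ge0}\|\Omega^{(t)}-\Omega^*\|_F^2=O_p\{p/n+q\max(\lambda_1,\lambda_2)^2\}.
\]
\end{corollary}

This bound is never of larger order than theirs, and it equals $(p+q\log p)/n$ at the lower end of the tuning range. With enough categories, the initial estimator is not needed.

\begin{theorem}[Arbitrary initial values]\label{thm:any}
Suppose that Conditions 1 and 2 hold and $m\ge4\kappa^3$. With probability at least $1-3\ee^{-x}$, for all $\Omega^{(0)}\in\cB$ and all $t\ge0$,
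\[
\|\Omega^{(t)}-\Omega^*\|_F^2\le Camp^2\Big(1-\frac1{16\kappa^2}\Big)^t+Ca^2r_n^2 .
\]
\end{theorem}

Hence $\lceil16\kappa^2\log(np)\rceil$ iterations suffice, and every fixed point of the algorithm has the error of Theorem~\ref{thm:em}. The next result shows that the squared row norms cannot be dropped from that theorem.

\begin{theorem}[Failure of the $\ell_1$ penalty]\label{thm:fail}
Suppose that $(\tau_1+\delta)I\preceq\Omega_k^*\preceq(\tau_2-\delta)I$ for all $k$ and some $\delta>0$, and that $q\le np$. There are constants $c,C$, depending only on $K,\tau_1,\tau_2,\delta$, with the following property. If $p\ge Cn$ and $0\le\lambda_1,\lambda_2\le cp^{1/2}/n$, then with probability at least $1-2\ee^{-cp}$ every minimizer $\hat\Omega$ of $f+\Pen$ over $\cB$ satisfies $\|\hat\Omega-\Omega^*\|_F^2\ge cn$.
\end{theorem}

For example, let $p$ and $q$ have order $n^{3/2}$, and let $\lambda_1,\lambda_2$ have the usual order $\{(\log p)/n\}^{1/2}$. The constrained $\ell_1$ estimator has squared error at least of order $n$, whereas Theorem~\ref{thm:em} gives $n^{1/2}\log n$. A gap occurs throughout $n\log p\ll p\ll n^2/\log p$ when $q=O(p)$.

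Exact recovery of the graphs requires a lower bound on the signal.

\medskip
\textit{Condition} 3. Every nonzero entry of every $\Omega_k^*$, including the diagonal entries, has absolute value at least $b\nu$, with $b$ and $\nu$ as in Section~\ref{ss:sel}.

\begin{theorem}[Sparsistency]\label{thm:sel}
Under Conditions 1 and 3, $\hat\cE=T$ with probability at least $1-(mp)^{-1}$. If the EM method is run with $\cE=\hat\cE$, $\beta=1$ and $a\ge a_0$, then with probability at least $1-(mp)^{-1}-3\ee^{-x}$ the off-diagonal entries of all iterates vanish outside $T$, and
\[
\sup_{t\ge0}\|\Omega^{(t)}-\Omega^*\|_F^2\le Ca^2(mp+q+x)/n .
\]
If $\nu\le1$ and $b$ in Condition 3 is replaced by a small enough constant, then every estimator of $T$ has worst-case error probability at least $1/4$.
\end{theorem}

\citet{XLV16} obtain consistency and sparsistency together for their EM method when $q=O(1)$. Their notion of sparsistency excludes only false edges and needs no signal condition, so neither result contains the other. For regression with noisy covariates, \citet{DZ17} assume irrepresentability and a signal strength that grows with the degree, while \citet{LW17} avoid irrepresentability by nonconvex regularization. Our analysis of \eqref{eq:it} follows the usual pattern for iterative thresholding; see, for example, \citet{N20}. The additional ingredient is an exact formula for the fixed point, which removes the need for a separate degree condition.

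\section{Discussion}

Under the eigenvalue condition alone, the $K+1$ latent graphs can be estimated at the same rate as if their outcomes were observed, and the EM method attains this rate once highly connected nodes are properly penalized.

Our procedures use the bounds $\tau_1$ and $\tau_2$, and we have neither optimized the constants nor studied the methods numerically. Proposition~\ref{prop:unb} and Theorem~\ref{thm:fail} concern global optimization. They leave open whether the original algorithm, started from the one-step estimator, stays near the truth when $p\gg n$. We also do not know whether Theorem~\ref{thm:any} holds for every $K\ge2$.

\appendix

\section{Properties of the likelihood}\label{app:lik}

Write $\Delta=\Omega-\Omega^*$ and $A^*=\sum_k\Omega_k^*$. Define $\cB^+$ like $\cB$, but with eigenvalues in $[\tau_1/2,2\tau_2]$. Let $X=(X_0^\top,\ldots,X_K^\top)^\top$ and $\Sigma_X=\diag(\Sigma_k^*)$. For positive definite $M,M'$ put
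\[
D(M,M')=\tr\{M'^{-1}(M-M')\}-\log\det M+\log\det M' .
\]
If both matrices have eigenvalues in $[s_1,s_2]$, Taylor's formula gives
\begin{equation}\label{eq:breg}
\|M-M'\|_F^2/(2s_2^2)\le D(M,M')\le\|M-M'\|_F^2/(2s_1^2).
\end{equation}
Also, $\|M^{-1}-M'^{-1}\|_F$ lies between $s_2^{-2}\|M-M'\|_F$ and $s_1^{-2}\|M-M'\|_F$.

\paragraph{Curvature.} The minimum in \eqref{eq:f} equals $X^\top L(\Omega)X$, where $L(\Omega)=\diag(\Omega_k)-(\Omega_kA^{-1}\Omega_l)_{k,l}$. Let the columns of $Q$ be an orthonormal basis of $\{u\in\mathbb R^{mp}:\sum_ku_k=0\}$. The observation is a fixed invertible linear function of $Q^\top X$, whose covariance under $\Omega$ is $\Xi=Q^\top\diag(\Omega_k^{-1})Q$. Let $\Xi^*$ be its value at $\Omega^*$. Then
\[
L(\Omega)=Q\Xi^{-1}Q^\top,\qquad E\{f(\Omega)-f(\Omega^*)\}=D(\Xi^{-1},\Xi^{*-1}).
\]
On $\cB^+$ the eigenvalues of $\Xi^{-1}$ lie in $[\tau_1/2,2\tau_2]$. The $(k,l)$ block of $QQ^\top$ is $(1_{k=l}-1/m)I$. With $H_k=\Omega_k^{-1}-\Sigma_k^*$ we therefore have
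\[
\|\Xi-\Xi^*\|_F^2=\Big(1-\frac2m\Big)\sum_k\|H_k\|_F^2+\frac1{m^2}\Big\|\sum_kH_k\Big\|_F^2 .
\]
Since $m\ge3$, this lies between $\|H\|_F^2/3$ and $\|H\|_F^2$. It follows that, on $\cB^+$,
\begin{equation}\label{eq:curv}
0\preceq L(\Omega)\preceq2\tau_2I,\quad\|L(\Omega)-L(\Omega^*)\|_F\le C\|\Delta\|_F,\quad E\{f(\Omega)-f(\Omega^*)\}\ge c\|\Delta\|_F^2 .
\end{equation}

\paragraph{Majorization.} The first two terms of \eqref{eq:f} are concave in $\Omega$. By \eqref{eq:breg}, $f(\Omega)-2\tau_1^{-2}\|\Delta\|_F^2$ is concave on $\cB^+$. Moreover,
\begin{equation}\label{eq:maj}
f(\Omega')\le f(\Omega)+\langle\nabla f(\Omega),\Omega'-\Omega\rangle+\sum_kD(\Omega_k',\Omega_k),
\end{equation}
with equality at $\Omega'=\Omega$. Differentiation gives $\nabla_kf(\Omega)=\dot\Sigma_k(\Omega)-\Omega_k^{-1}$. Hence the M step minimizes the right side of \eqref{eq:maj} plus $aN(\Omega')$ over $\Omega'\in\cB$, with $\Omega=\Omega^{(t)}$. In particular, $F(\Omega^{(t+1)})\le F(\Omega^{(t)})$.

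\paragraph{Residuals.} Let $W_k=Y_k-A^{*-1}\sum_l\Omega_l^*Y_l$. The stacked vector is $W=RX$ with $R=\Sigma_XL(\Omega^*)$, and $\|R\|\le\kappa$. Since $L(\Omega^*)\Sigma_XL(\Omega^*)=L(\Omega^*)$,
\begin{equation}\label{eq:W}
\var(W)\preceq\Sigma_X,\qquad\var(W_k)=\Sigma_k^*-A^{*-1},\qquad\nabla_kf(\Omega^*)=P_nW_kW_k^\top-\var(W_k).
\end{equation}
In \eqref{eq:f} we may replace $Y_k$ by $W_k$, by shifting $z$. As $\sum_k\Omega_k^*W_k=0$, this gives
\begin{equation}\label{eq:res}
f(\Omega)=\sum_kP_nW_k^\top\Omega_kW_k-P_nv^\top A^{-1}v+\log\det A-\sum_k\log\det\Omega_k,\qquad v=\sum_k\Delta_kW_k .
\end{equation}

\section{Proof of Proposition \ref{prop:unb}}\label{app:unb}

Split each $u\in\mathbb R^p$ into its first $n$ coordinates $u'$ and the remaining coordinates $u''$. Let $B$ be a $(p-n)\times n$ matrix with orthonormal columns whose span contains the $n$ observed values of $Y_1''$. For $w\ge1$ take
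\[
\Omega_0=\begin{pmatrix}w^{-2}I&0\\0&wI\end{pmatrix},\quad
\Omega_1=\begin{pmatrix}(w^{-1}+w^{-2})I&-B^\top\\-B&wI\end{pmatrix},\quad
\Omega_k=\begin{pmatrix}w^{-2}I&0\\0&I\end{pmatrix}\quad(k\ge2).
\]
These matrices are positive definite, because
\begin{equation}\label{eq:hub}
u^\top\Omega_1u=\|w^{1/2}u''-w^{-1/2}Bu'\|^2+w^{-2}\|u'\|^2 .
\end{equation}
The penalty does not depend on $w$.

For each observation choose $z'=Y_1'-wB^\top Y_1''$ and $z''=0$. The first term of \eqref{eq:hub} vanishes at $u=Y_1-z$. Also $Y_0''-z''=0$ and $\|z'\|=O(w)$. The first term of \eqref{eq:f} therefore stays bounded as $w\to\infty$. Next, $\sum_k\log\det\Omega_k=\{2(p-n)-2mn\}\log w$, and Hadamard's inequality gives $\log\det A\le(p-2n)\log w+O(1)$. Thus $f(\Omega)\le(2mn-p)\log w+O(1)\to-\infty$. \qed

\section{Proof of Theorem \ref{thm:one}}

We use the following case of Theorem 1.4 of \citet{KLS20}.

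\begin{lemma}\label{lem:kls}
For finitely many vectors $u_i\in\mathbb R^p$ and numbers $w_i\ge0$, there are signs $\epsilon_i\in\{-1,1\}$ such that
$\|\sum_i\epsilon_iw_iu_iu_i^\top\|\le4\|\sum_iw_i^2(u_iu_i^\top)^2\|^{1/2}$.
\end{lemma}

Suppose that each edge $ij$ of a graph carries a weight $w_{ij}$ and a vector $u_{ij}=e_i\pm e_j$. Then $(u_{ij}u_{ij}^\top)^2\preceq4(e_ie_i^\top+e_je_j^\top)$, so there are signs for which
\begin{equation}\label{eq:sign}
G=\sum_{ij}\epsilon_{ij}w_{ij}u_{ij}u_{ij}^\top\quad\text{satisfies}\quad\|G\|\le8\Big(\max_j\sum_iw_{ij}^2\Big)^{1/2},\qquad\|G^-\|\le2\|G\|.
\end{equation}

\begin{lemma}[Unbiased rounding]\label{lem:round}
Let $\eta,\rho\in(0,1]$, and let $M$ be symmetric with zero diagonal. Put
\[
\ell_j=\sum_i|M_{ij}|,\qquad s_j=\lceil1+\rho\ell_j\rceil,\qquad\delta_{ij}=\frac{(\eta/40)^2\rho}{\max(s_i,s_j)} .
\]
There is a random symmetric matrix $\tilde M$ with $E\tilde M=M$ such that every outcome satisfies $\|\tilde M-M\|\le\eta$ and
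$\tilde M_{ij}/\delta_{ij}\in\{\lfloor M_{ij}/\delta_{ij}\rfloor,\lceil M_{ij}/\delta_{ij}\rceil\}$ for all $i,j$. Consequently $E|\tilde M_{ij}|=|M_{ij}|$ and $\var(\tilde M_{ij})\le\delta_{ij}|M_{ij}|$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the finite set of symmetric matrices with the two stated properties. We show that $M$ is in its convex hull. Round each $M_{ij}$ toward zero to a multiple of $2^{-J}\delta_{ij}$, and call the result $M^{(J)}$. Take $J$ so large that $\|M^{(J)}-M\|\le0.02\eta$.

For $l=J,\ldots,1$, suppose that each $M^{(l)}_{ij}$ is a multiple of $w_{ij}=2^{-l}\delta_{ij}$, and that row $j$ of $M^{(l)}$ has $\ell_1$ norm at most $\ell_j+1$. Form the graph of pairs $ij$ at which the multiple is odd. On this graph $w_{ij}\le|M_{ij}^{(l)}|$, so the sum of $w_{ij}^2$ over the edges at $j$ is at most
\[
2^{-l}(\eta/40)^2\rho(\ell_j+1)/s_j\le2^{-l}(\eta/40)^2 .
\]
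Apply \eqref{eq:sign} with $u_{ij}=e_i+\sign(M_{ij}^{(l)})e_j$. This gives a matrix $G_l$ with $\|G_l\|\le2^{-l/2}\eta/5$. Set $M^{(l-1)}=M^{(l)}\pm G_l^-$, choosing the sign by a fair coin.

Each odd multiple moves to an adjacent even multiple, so no entry crosses a multiple of $\delta_{ij}$. In particular, no entry crosses zero, and the absolute value at edge $ij$ changes by $\pm\epsilon_{ij}w_{ij}$. The $\ell_1$ norm of row $j$ therefore changes by exactly $\pm(G_l)_{jj}$. Since $\sum_{l\ge1}2^{-l/2}\eta/5<0.49\eta$, the bound on the row norms persists, and $\|M^{(0)}-M^{(J)}\|\le0.98\eta$.

Thus $M^{(0)}\in\mathcal M$ and $EM^{(0)}=M^{(J)}$. The convex hull of $\mathcal M$ is closed, and letting $J\to\infty$ shows that it contains $M$. The last two assertions hold for any unbiased rounding to adjacent multiples of $\delta_{ij}$.
\end{proof}

\begin{lemma}[Uniform lower bound]\label{lem:unif}
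Assume Condition 1, $T\subseteq\cE$ and $1\le\beta\le n$. Let $g(\Omega)=P_nX^\top\Phi(\Omega)X+\psi(\Omega)$, where the symmetric matrix $\Phi$ and the scalar $\psi$ are nonrandom functions on $\cB^+$. Suppose that, for some $\mu,\gamma>0$, the following hold on $\cB^+$:
\begin{enumerate}
\item[(i)] $\|\Phi(\Omega)\|\le\mu$ and $\|\Phi(\Omega)\|_F\le\mu\|\Delta\|_F$;
\item[(ii)] $g(\Omega)-\mu\|\Delta\|_F^2$ is concave for every sample;
\item[(iii)] $Eg(\Omega)\ge\gamma\|\Delta\|_F^2$.
\end{enumerate}
Then with probability at least $1-\ee^{-x}$, for all $\Omega\in\cB$ and all $a\ge a_0$,
\begin{align}
g(\Omega)&\ge\tfrac12\gamma\|\Delta\|_F^2-C\{N(\Delta)+r_n^2\},\label{eq:u1}\\
g(\Omega)+a\{N(\Omega)-N(\Omega^*)\}&\ge\tfrac14\gamma\|\Delta\|_F^2+\tfrac14aN(\Delta)-Ca^2r_n^2 .\label{eq:u2}
\end{align}
Here $C$ and $a_0$ depend only on $\tau_1,\tau_2,\mu,\gamma$.
\end{lemma}

\begin{proof}
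\emph{A single point.} If $\xi$ is standard Gaussian and $M$ is symmetric with $\|M\|\le1/4$, diagonalization gives $\log E\exp(\xi^\top M\xi-\tr M)\le2\|M\|_F^2$. Take $M=-\theta\Sigma_X^{1/2}\Phi\Sigma_X^{1/2}$ with $\theta=\min\{\tau_1/(4\mu),\gamma\tau_1^2/(8\mu^2)\}$. By (i) and (iii), each fixed $\Omega\in\cB^+$ satisfies
\begin{equation}\label{eq:mgf}
E\exp\big[-\theta n\{g(\Omega)-\tfrac34\gamma\|\Delta\|_F^2\}\big]\le1 .
\end{equation}

\emph{A countable family.} Let $\eta=\min(1,\tau_1/4)$. A code consists of positive integers $s_{kj}$, integers $h_{kjj}$, and integers $h_{kij}$ for $(k,i,j)\in\cE$ with $i<j$. It defines a tuple $\tilde\Delta$ of symmetric matrices whose diagonal entries are $h_{kjj}\eta n^{-1/2}$, whose entries on $\cE$ are $h_{kij}(\eta/40)^2\rho/\max(s_{ki},s_{kj})$, and whose other entries are zero. Its length is
\[
\Lambda=\sum_{k,j}(s_{kj}+|h_{kjj}|)+\beta\sum_k\sum_{i<j}|h_{kij}| .
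\]
Summing geometric series over all codes gives
\[
\sum\ee^{-\Lambda}=\Big\{\frac{\ee+1}{(\ee-1)^2}\Big\}^{mp}\Big(1+\frac2{\ee^\beta-1}\Big)^{|\cE|/2}\le\exp(mp+2|\cE|\ee^{-\beta}).
\]
By \eqref{eq:mgf}, Markov's inequality and a union bound, with probability at least $1-\ee^{-x}$ every code with $\Omega^*+\tilde\Delta\in\cB^+$ satisfies
\begin{equation}\label{eq:code}
g(\Omega^*+\tilde\Delta)\ge\tfrac34\gamma\|\tilde\Delta\|_F^2-\theta^{-1}(\Lambda/n+2r_n^2).
\end{equation}

\emph{A general point.} Fix a sample in this event and any $\Omega\in\cB$. Round each $\Delta_k^-$ by Lemma~\ref{lem:round}, and round each diagonal entry of $\Delta$ without bias to the adjacent multiples of $\eta n^{-1/2}$. This produces a random code with $\|\tilde\Delta_k-\Delta_k\|\le2\eta\le\tau_1/2$, so $\Omega^*+\tilde\Delta\in\cB^+$ always. Write $\tilde E$ for expectation over the rounding, and $\ell_{kj}=\ell_{kj}(\Delta)$. Then
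\[
\tilde E\tilde\Delta=\Delta,\qquad\tilde E\|\tilde\Delta-\Delta\|_F^2\le mp/n+N(\Delta).
\]
Using $\max(s_{ki},s_{kj})\le s_{ki}+s_{kj}$, $s_{kj}\le2+\rho\ell_{kj}$ and $\beta=n\rho^2$, we also obtain
\begin{align*}
\frac{\tilde E\Lambda}n&\le\frac{2mp+N(\Delta)}n+\frac1\eta\Big(\frac{mp}n\Big)^{1/2}\|\Delta\|_F+\Big(\frac{40}\eta\Big)^2\sum_{k,j}\rho\ell_{kj}(2+\rho\ell_{kj})\\
&\le C\{r_n^2+r_n\|\Delta\|_F+N(\Delta)\}.
\end{align*}
By (ii) and Jensen's inequality,
\[
g(\Omega)\ge\tilde Eg(\Omega^*+\tilde\Delta)-\mu\tilde E\|\tilde\Delta-\Delta\|_F^2 .
\]
Now average \eqref{eq:code} over the rounding. Since $\tilde E\|\tilde\Delta\|_F^2\ge\|\Delta\|_F^2$ and $Cr_n\|\Delta\|_F\le\gamma\|\Delta\|_F^2/4+C^2r_n^2/\gamma$, we obtain \eqref{eq:u1}.

\emph{The penalty.} Write $N=N_1+N_2$ for its linear and quadratic parts. Splitting the entries according to $T$ gives
\[
N_1(\Delta)-2\rho q^{1/2}\|\Delta\|_F\le N_1(\Omega)-N_1(\Omega^*)\le N_1(\Delta).
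\]
Each row of $\Omega_k^*$ has Euclidean norm at most $\tau_2$, so $N_2(\Omega^*)\le\tau_2^2\rho^2q$ by the Cauchy--Schwarz inequality. Also $N_2(\Delta)\le2N_2(\Omega)+2N_2(\Omega^*)$, and the same holds with $\Delta$ and $\Omega$ exchanged. As $\rho^2q\le r_n^2$,
\begin{equation}\label{eq:pen}
\tfrac12N(\Delta)-2r_n\|\Delta\|_F-2\tau_2^2r_n^2\le N(\Omega)-N(\Omega^*)\le2N(\Delta)+\tau_2^2r_n^2 .
\end{equation}
Adding $a$ times the left inequality to \eqref{eq:u1} gives \eqref{eq:u2} when $a_0$ is large enough.
\end{proof}

To prove the theorem, apply Lemma~\ref{lem:unif} to
\[
g(\Omega)=\sum_k\{\tr(\hat\Sigma_k\Delta_k)-\log\det\Omega_k+\log\det\Omega_k^*\}.
\]
Since $Eg=\sum_kD(\Omega_k,\Omega_k^*)$, conditions (ii) and (iii) follow from \eqref{eq:breg}. The matrix $\Phi$ has blocks
\[
\Phi_{kk}=\Delta_k,\qquad\Phi_{ll'}=-\frac{\Delta_l+\Delta_{l'}}K+\frac1{K(K-1)}\sum_{k\ne l,l'}\Delta_k\quad(l\ne l').
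\]
Summing the norms of the blocks in a row gives $\|\Phi\|\le4\max_k\|\Delta_k\|\le8\tau_2$. The Cauchy--Schwarz inequality gives
\[
\|\Phi\|_F^2\le\Big\{1+\frac6K+\frac{3(K+1)}{K(K-1)}\Big\}\|\Delta\|_F^2\le9\|\Delta\|_F^2 .
\]
Thus (i) holds. Define $\cD(\Omega)=\|\Delta\|_F^2+aN(\Delta)$. The left side of \eqref{eq:u2} is nonpositive at $\Oone$, so
\begin{equation}\label{eq:init}
\cD(\Oone)\le Ca^2r_n^2 .
\end{equation}
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:em}}

First take $g(\Omega)=f(\Omega)-f(\Omega^*)$, for which $\Phi=L(\Omega)-L(\Omega^*)$. Conditions (i) and (iii) of Lemma~\ref{lem:unif} follow from \eqref{eq:curv}, and (ii) was noted before \eqref{eq:maj}. By \eqref{eq:u2}, with probability at least $1-\ee^{-x}$,
\begin{equation}\label{eq:low}
F(\Omega)-F(\Omega^*)\ge c\|\Delta\|_F^2+\tfrac14aN(\Delta)-Ca^2r_n^2\qquad(\Omega\in\cB).
\end{equation}

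Next take $g(\Omega)=\|\Delta\|_F^2-\langle\nabla f(\Omega^*),\Delta\rangle$. By \eqref{eq:W}, $Eg=\|\Delta\|_F^2$ and $\Phi=-R^\top\diag(\Delta_k)R$, so the lemma applies again. By \eqref{eq:u1}, with probability at least $1-\ee^{-x}$,
\[
\langle\nabla f(\Omega^*),\Delta\rangle\le\|\Delta\|_F^2+C\{N(\Delta)+r_n^2\}\qquad(\Omega\in\cB).
\]
Combine this with \eqref{eq:maj} expanded at $\Omega^*$, with \eqref{eq:breg}, and with the right inequality in \eqref{eq:pen}. The result is
\begin{equation}\label{eq:up}
F(\Omega)-F(\Omega^*)\le C\cD(\Omega)+Ca^2r_n^2\qquad(\Omega\in\cB).
\end{equation}

With probability at least $1-3\ee^{-x}$, all of \eqref{eq:init}, \eqref{eq:low} and \eqref{eq:up} hold. If $F(\Omega)\le F(\Oone)$, then
\[
c\cD(\Omega)-Ca^2r_n^2\le F(\Oone)-F(\Omega^*)\le Ca^2r_n^2,
\]
which is the required bound. The EM iterates satisfy $F(\Omega^{(t)})\le F(\Oone)$ by monotonicity. \qed

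\section{Proof of Theorem \ref{thm:minimax}}

We have $\beta_q\ge1$ and $|\cE|\ee^{-\beta_q}\le mp+q$. The upper bound follows by integrating Theorem~\ref{thm:em} over $x$, and by noting that $\cB$ has squared diameter at most $\tau_2^2mp$.

For the lower bound, suppose that $X$ is observed. By \eqref{eq:breg}, the Kullback--Leibler divergence between the samples under $\Omega,\Omega'\in\Theta_q$ is at most $Cn\|\Omega-\Omega'\|_F^2$. Let $\bar\tau=(\tau_1+\tau_2)/2$. Assouad's lemma, applied to diagonal matrices with entries $\bar\tau\pm cn^{-1/2}$, gives the lower bound $cmp/n$. It remains to prove the lower bound $c\min(mp,q\beta_q/n)$ when $q\beta_q\ge C_0mp$, for a large absolute constant $C_0$. Since $q\beta_q\le mp^2$, we then have $p\ge C_0$.

Regard the $m$ graphs as one graph on $mp$ vertices, with $M=mp(p-1)/2$ possible edges. Put
\[
J=\min(q/2,\lfloor M/1000\rfloor)\ge cq,\qquad d=\lceil8J/(mp)\rceil .
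\]
Choose $J$ edges one at a time, keeping all degrees at most $d$. At any stage at most $2J/d\le mp/4$ vertices have degree $d$, and they exclude at most $M/2$ edges. At least $M/4$ choices remain at each step, so there are at least $\{M/(4J)\}^J$ such graphs. Each shares more than $J/2$ edges with at most $2^J(2\ee M/J)^{J/2}$ of them. Greedy selection gives a family $\mathcal G$ whose members differ pairwise in at least $J$ edges, with
\[
\log|\mathcal G|\ge\frac J2\log\frac M{128\ee J}\ge cJ\log\frac{\ee M}J\ge cJ\beta_q .
\]
The last step uses $M/J\ge mp(p-1)/q\ge mp^2/(mp+q)$.

By \eqref{eq:sign} with unit weights, each member of $\mathcal G$ has signed adjacency matrices $G_0^-,\ldots,G_K^-$ of norm at most $16d^{1/2}$. Set $\Omega_k=\bar\tau I+wG_k^-$, where $w^2=c_1\min(1/d,\beta_q/n)$. For small $c_1$ these parameters lie in $\Theta_q$. Their squared distances lie between $2Jw^2$ and $8Jw^2$, and their divergences are at most $(\log|\mathcal G|)/4$. Fano's inequality bounds the risk below by $cJw^2$. If $d=1$, then $J/d\ge J\beta_q/n$. If $d\ge2$, then $J/d\ge mp/16$. In both cases $Jw^2\ge c\min(mp,q\beta_q/n)$. \qed

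\section{Proof of Corollary \ref{cor:orig}}

Constants may now depend on $K$. Replace $(\tau_1,\tau_2)$ by $(\tau_1/2,2\tau_2)$, so that a Frobenius ball of fixed radius about $\Omega^*$ lies in $\cB$. Take $\beta=\log(\ee p)$. For large $n$ we have $p\rho^2\le1$, so $\rho\ell_{kj}(\Delta)\le\rho p^{1/2}\|\Delta_k\|\le C$ on $\cB$. Hence $N(\Delta)\le C\Pen(\Delta)/a'$. With $\lambda=\max(\lambda_1,\lambda_2)$, we also have
\[
\Pen(\Delta)-2\lambda q^{1/2}\|\Delta\|_F\le\Pen(\Omega)-\Pen(\Omega^*)\le\Pen(\Delta).
\]
For large $a'$, inequalities \eqref{eq:u2}, \eqref{eq:low} and \eqref{eq:up} therefore follow from \eqref{eq:u1} as before, with $\Pen$ in place of $aN$ and $(p+x)/n+q\lambda^2$ in place of $a^2r_n^2$.

The moment estimators of \citet{XLV16} are $\hat\Sigma_0$ and $P_nY_kY_k^\top-\hat\Sigma_0$. They are unbiased, and the blocks of the corresponding $\Phi$ are fixed linear combinations of the $\Delta_k$. Lemma~\ref{lem:unif} thus applies to them. The proof of Theorem~\ref{thm:em} now gives the stated bound for the algorithm that starts from these matrices, uses the penalty $\Pen$, and restricts each minimization to $\cB$.

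This bound is $o_p(1)$. With probability tending to one, all the restricted minimizers are therefore interior points of $\cB$, and by strict convexity they are the unrestricted minimizers. Finally, $\|P_nXX^\top-\Sigma_X\|=O_p\{(p/n)^{1/2}\}$ \citep[Ch.~4]{V18}. So with probability tending to one the moment estimators are positive definite, and the projection in the original algorithm leaves them unchanged. On these events the two algorithms coincide. \qed

\section{Proof of Theorem \ref{thm:any}}

For $\Omega\in\cB$ let $\mathcal R(\Omega)=f(\Omega^*)-f(\Omega)+\langle\nabla f(\Omega),\Delta\rangle$. Differentiating \eqref{eq:res} along the line $\Omega^*+s\Delta$ gives
\[
\mathcal R(\Omega)=\sum_kD(\Omega_k^*,\Omega_k)-D(A^*,A)-P_nv^\top A^{-1}A^*A^{-1}v .
\]
The eigenvalues of $A$ and $A^*$ lie in $[m\tau_1,m\tau_2]$, and $\|A-A^*\|_F^2\le m\|\Delta\|_F^2$. By \eqref{eq:breg}, $\mathcal R(\Omega)\ge g(\Omega)$, where
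\[
g(\Omega)=\Big(\frac1{2\tau_2^2}-\frac1{2m\tau_1^2}\Big)\|\Delta\|_F^2-\frac{\tau_2}{m\tau_1^2}P_n\|v\|^2 .
\]

We check the conditions of Lemma~\ref{lem:unif} for this $g$. We have $v=BRX$, where $B$ is the $p\times mp$ matrix $(\Delta_0,\ldots,\Delta_K)$, and $\|B\|^2\le4m\tau_2^2$ on $\cB^+$. Thus $\Phi=-\tau_2(m\tau_1^2)^{-1}R^\top B^\top BR$ satisfies (i). Condition (ii) holds because $P_n\|v\|^2$ is convex. By \eqref{eq:W}, $E\|v\|^2\le\|\Delta\|_F^2/\tau_1$, so
\[
Eg(\Omega)\ge\frac1{2\tau_2^2}\Big(1-\frac{\kappa^2+2\kappa^3}m\Big)\|\Delta\|_F^2\ge\frac{\|\Delta\|_F^2}{8\tau_2^2}.
\]
With probability at least $1-3\ee^{-x}$ we therefore have \eqref{eq:low}, \eqref{eq:up} and
\[
\mathcal R(\Omega)\ge\|\Delta\|_F^2/(16\tau_2^2)-C_1\{N(\Delta)+r_n^2\}\qquad(\Omega\in\cB).
\]

Let $\Omega=\Omega^{(t)}$, $\phi_t=F(\Omega^{(t)})-F(\Omega^*)$ and $\alpha=1/(8\kappa^2)$. Compare the solution of the M step with the point $\Omega-\alpha\Delta\in\cB$. By \eqref{eq:maj}, \eqref{eq:breg} and the convexity of $N$,
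\[
\phi_{t+1}\le(1-\alpha)\phi_t-\alpha\mathcal R(\Omega)+\frac{\alpha^2}{2\tau_1^2}\|\Delta\|_F^2\le(1-\alpha)\phi_t+\alpha C_1\{N(\Delta)+r_n^2\}.
\]
If $a_0\ge8C_1$, then \eqref{eq:low} gives $C_1N(\Delta)\le\phi_t/2+Ca^2r_n^2$. Hence $\phi_{t+1}\le(1-\alpha/2)\phi_t+C\alpha a^2r_n^2$, and
\[
\phi_t\le(1-\alpha/2)^t\phi_0+Ca^2r_n^2 .
\]
On $\cB$ we have $\ell_{kj}(\Delta)\le\tau_2p^{1/2}$, so \eqref{eq:up} gives $\phi_0\le Camp^2+Ca^2r_n^2$. A last application of \eqref{eq:low} completes the proof. \qed

\section{Proof of Theorem \ref{thm:fail}}

Constants may now depend on $K$ and $\delta$. Put $\lambda=\max(\lambda_1,\lambda_2)$, and split vectors as in Appendix~\ref{app:unb}. Since $A^*\succeq(1+1/\kappa)\Omega_1^*$, \eqref{eq:W} gives $\var(W_1)\succeq\Sigma_1^*/(1+\kappa)$. For $p\ge2n$, the chi-squared lower tail and the norm bound for Gaussian matrices \citep[Ch.~4]{V18} show that, with probability at least $1-2\ee^{-cp}$,
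\[
P_n\|W_1''\|^2\ge cp,\qquad\|P_nXX^\top\|\le Cp/n .
\]
We work on this event. As $P_nXX^\top$ has rank at most $n$, we also have $\|P_nXX^\top-\Sigma_X\|_F\le Cpn^{-1/2}$.

Let $B$ be a $(p-n)\times n$ matrix with orthonormal columns whose span contains the $n$ sample values of $W_1''$. Take $\Delta_k=0$ for $k\ne1$ and
\[
\Delta_1=\pm\delta\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},
\]
with the sign chosen so that $P_nW_1^\top\Delta_1W_1\le0$. Then $\Omega^*+\Delta\in\cB$ and $|\Delta_1|_1\le2\delta np^{1/2}$. In \eqref{eq:res},
\[
P_nv^\top A^{-1}v\ge\frac{\delta^2P_n\|W_1''\|^2}{m\tau_2}\ge c_1p .
\]
Since $\Delta_1$ has rank $2n$, each of $\log\det\Omega_1$ and $\log\det A$ changes by at most $2n\log\kappa$. Moving from $\Omega^*$ to $\Omega^*+\Delta$ therefore lowers $f+\Pen$ by at least
\[
c_1p-4n\log\kappa-2\delta\lambda np^{1/2}\ge c_1p/2,
\]
provided that the constants in the theorem are chosen suitably.

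On the other hand, \eqref{eq:curv} and $q\le np$ imply that every $\Omega\in\cB$ satisfies
\begin{align*}
(f+\Pen)(\Omega)-(f+\Pen)(\Omega^*)&\ge-\big(C\|P_nXX^\top-\Sigma_X\|_F+\lambda q^{1/2}\big)\|\Omega-\Omega^*\|_F\\
&\ge-Cpn^{-1/2}\|\Omega-\Omega^*\|_F .
\end{align*}
At a minimizer the left side is at most $-c_1p/2$. Hence $\|\hat\Omega-\Omega^*\|_F\ge cn^{1/2}$. \qed

\section{Proof of Theorem \ref{thm:sel}}

In this proof the constants $c,C$ do not depend on $b$. Fix $k$ and $j$. Write $\Sigma=\Sigma_k^*$, $\theta^*=\Omega_k^*e_j$, $U=Y_k-Y_l$ and $V=Y_k-Y_{l'}$, so that $\Gamma=P_nUV^\top$ and $E\Gamma=\Sigma$. Let $S$ be the support of $\theta^*$. Since $\|\theta^*\|\le\tau_2$, Condition 3 gives $1\le|S|\le\tau_2^2/(b\nu)^2$. Put $s_0=\lceil16\tau_2^2/\lambda^2\rceil$ and $s=|S|+s_0$. Then
\[
s\log(mp)\le Cn/b,\qquad n\ge b^2\log(mp)/\tau_2^2 .
\]

\paragraph{Concentration.} Let $\varepsilon=V^\top\theta^*$ and $\sigma^2=\var(\varepsilon)$, so that $c\le\sigma^2\le C$ and $E(U\varepsilon)=e_j$. Let $w=E(V\varepsilon)/\sigma^2$, which has norm at most $C$. The pair of Gaussian residuals
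\[
\tilde U=U-e_j\varepsilon/\sigma^2,\qquad\tilde V=V-w\varepsilon
\]
is independent of $\varepsilon$. Define
\[
M=P_n\tilde U\tilde V^\top+e_jw^\top,\qquad\xi=P_n\tilde U\varepsilon+e_j(P_n\varepsilon^2/\sigma^2-1),\qquad\zeta=P_n\tilde V\varepsilon/\sigma^2 .
\]
Direct expansion gives
\begin{equation}\label{eq:dec}
\Gamma=M+\xi w^\top+e_j\zeta^\top,\qquad\Gamma\theta^*=e_j+\xi,\qquad EM=\Sigma .
\end{equation}

Apply Bernstein's inequality for products of Gaussian variables on $1/4$-nets of the $s$-sparse unit vectors. These nets have at most $(9p)^s$ points in total. For large $b$, with probability at least $1-C\ee^{-cn}$, each matrix $H\in\{\Gamma,M,P_n\tilde U\tilde U^\top\}$ satisfies
\begin{equation}\label{eq:rip}
|u_1^\top(H-EH)u_2|\le1/(2\tau_2)\quad\text{for all $s$-sparse unit vectors }u_1,u_2 .
\end{equation}
In particular, $\|M_{SS}^{-1}\|\le2\tau_2$ and $\|M_{iS}\|\le C$ for all $i$.

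Let $h$ be supported on $S$, with $h_S=M_{SS}^{-1}\xi_S$. Every coordinate of $h$ and of $\xi-Mh$ has the form $u^\top\xi$, where $u$ is $(|S|+1)$-sparse, has norm at most $C$, and depends only on the sample of $(\tilde U,\tilde V)$. Condition on such a sample for which \eqref{eq:rip} holds for $M$ and $P_n\tilde U\tilde U^\top$. Then $P_n(u^\top\tilde U)\varepsilon$ is centered Gaussian with variance at most $C/n$. Bernstein's inequality controls $P_n\varepsilon^2/\sigma^2-1$ and the coordinates of $\zeta$. For large $b$, with probability at least $1-(mp)^{-2}$, we thus have \eqref{eq:rip} and
\[
\max(\|h\|_\infty,\ \|\xi-Mh\|_\infty,\ \|\zeta\|_\infty)\le C\nu .
\]
We work on this event. It implies $|w^\top h|\le C\nu|S|^{1/2}\le C/b$ and $|\zeta^\top h|\le C\nu^2|S|\le C/b^2$.

\paragraph{A fixed point.} Put $\chi=1+w^\top h-\zeta^\top h$ and
\[
\theta^\circ=\{(1+w^\top h)\theta^*-h\}/\chi .
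\]
By \eqref{eq:dec}, $\Gamma\theta^\circ-e_j=(\xi-Mh)/\chi$, which vanishes on $S$. For large $b$, the vector $\theta^\circ$ has support $S$ and norm at most $2\tau_2$. Let $u^\circ=\theta^\circ-\tau_1(\Gamma\theta^\circ-e_j)$. Then, again for large $b$,
\[
|u_i^\circ|=|\theta_i^\circ|\ge b\nu/2\ge4\kappa\lambda\quad(i\in S),\qquad|u_i^\circ|\le C\nu\le\lambda/2\quad(i\notin S).
\]
Hence $\mathcal H(u^\circ)=\theta^\circ$.

\paragraph{Contraction.} We show by induction that $\theta^t$ has fewer than $s_0$ nonzero entries outside $S$, and that
\[
\|\theta^t-\theta^\circ\|\le2\tau_2\{1-1/(4\kappa)\}^t .
\]
Both statements hold at $t=0$. Let $u^t=\theta^t-\tau_1(\Gamma\theta^t-e_j)$, so that $u^t-u^\circ=(I-\tau_1\Gamma)(\theta^t-\theta^\circ)$. Since $\|I-\tau_1\Sigma\|\le1-1/\kappa$, \eqref{eq:rip} gives, for every set $S'$ of at most $s$ coordinates,
\begin{equation}\label{eq:con}
\|(u^t-u^\circ)_{S'}\|\le\{1-1/(2\kappa)\}\|\theta^t-\theta^\circ\|<2\tau_2 .
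\end{equation}
If $s_0$ coordinates outside $S$ had $|u_i^t|>\lambda$, the left side for those coordinates would exceed $s_0^{1/2}\lambda/2\ge2\tau_2$. So $\theta^{t+1}$ has the claimed sparsity. Now let $S'$ be the union of $S$ and the support of $\theta^{t+1}$. The function $\mathcal H$ has Lipschitz constant $4\kappa/(4\kappa-1)$, so \eqref{eq:con} shows that the error contracts by the factor $(4\kappa-2)/(4\kappa-1)\le1-1/(4\kappa)$. This completes the induction.

At $t=\lceil2\kappa\log n\rceil$ we obtain $\|u^t-u^\circ\|_\infty\le2\tau_2n^{-1/2}<\lambda/2$. Thus $\theta^{t+1}$ has support exactly $S$. A union bound over the $mp$ pairs $(k,j)$ proves the first assertion.

When $\hat\cE=T$, the EM iterates equal those computed with the nonrandom set $\cE=T$. Theorem~\ref{thm:em} with $\beta=1$ and a union bound give the second assertion.

For the last assertion, consider the $mp(p-1)/2\ge3$ parameters that have diagonal entries $(\tau_1+\tau_2)/2$ and a single edge, of weight $c_1\nu$. For small $c_1$ they satisfy Condition 1, and Condition 3 with $c_1$ in place of $b$. Their pairwise divergences are at most $Cc_1^2\log(mp)$. By Fano's inequality, the worst-case error probability is at least $1-\log2/\log3-Cc_1^2$, which exceeds $1/4$ for small $c_1$. \qed

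\end{document}
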